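# Non-monotonicity of the device-independent quantum conference key under grouping of the parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** With trusted devices, merging parties cannot lower a conference key rate. Horodecki, Winczewski, and Das stated the same bound for device-independent conference key agreement (DI-CKA) and used it to carry bipartite gaps over to networks. We show that it fails by an arbitrary amount. For rates defined against independent and identically distributed quantum attacks, and for every $N\ge3$, we construct $N$-partite states with arbitrarily large DI-CKA rate that are Bell local across every bipartition, for all measurements. More generally, any one grouping of the parties can be the only grouping with device-independent key. For $N\le4$, the rates of all groupings can be prescribed freely, up to an arbitrarily small relative error. We also construct Bell-local bipartite states whose device-dependent key can be extracted almost entirely in a device-independent way, once one party shares a large GHZ state with further parties. All these states have large finite dimension. Finally, we give an $N$-qubit state with positive device-dependent conference key and no device-independent key.

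## I. Introduction

Users of a quantum network may need a common secret key without being able to trust their equipment. Device-independent conference key agreement (DI-CKA) provides such a key from the observed statistics alone [1]. Upper bounds on its rate were given by Horodecki, Winczewski, and Das [2] and by Philip *et al.* [3], following work on two parties [4,5].

A standard way to bound a conference key is to merge the parties into groups and bound the key between the groups. Proposition 3 of Ref. [2] asserts this for device-independent (DI) rates. From it, Ref. [2] derives that a network inherits the gap between the DI and device-dependent (DD) rates of a bipartite link. However, merging also helps the adversary. She may build a single device for a whole group, whereas she must build separate devices for separate parties. In this paper we show how large this effect can be.

As the first main result, we realize a large class of non-monotone patterns of key rates. Assign an arbitrary nonnegative weight to each pair of disjoint nonempty sets of parties. A grouping $Q$ of the parties then defines a weighted graph $G_Q$ on its blocks. Theorem 1 gives one state $\rho$ such that, for all $Q$ simultaneously,

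$$
(1-\varepsilon)\,\mathrm{pack}(G_Q)\le K^{Q}_{DI}(\rho)\le \mathrm{cut}(G_Q). \tag{1}
$$

Here $K^Q_{DI}$ is the DI conference key rate of the blocks against independent and identically distributed (i.i.d.) attacks, optimized over all measurements. The quantities $\mathrm{pack}$ and $\mathrm{cut}$ are the fractional spanning-tree packing number and the minimum cut. They differ by at most a factor of two and coincide on trees.

It follows that the rate of one grouping admits no finite upper bound in terms of the rates of all the others. In particular, $N\ge3$ separate parties can have arbitrarily much DI key while every merger destroys all of it. Their state can even be Bell local across every bipartition.

As the second main result, we show that the bipartite gap need not be inherited in the geometry of Fig. 1 of Ref. [2]. Theorem 2 gives a Bell-local link with almost $\log d$ bits of DD key. After a third party is attached by a large maximally entangled state, the DI conference key is almost $\log d$ as well. A multipartite gap nevertheless exists. We give a short example on $N$ qubits, which answers a question from the conclusion of Ref. [2].

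The closest earlier results are the following. Liang *et al.* [6] found GHZ correlations that are local across every bipartition and proposed them for DI secret sharing. This concerns fixed measurements, and the GHZ state itself is nonlocal across every cut. Vértesi and Brunner [7] found a nonlocal three-qubit state that is separable across every cut, but such a state has no key. Broadcasting yields tripartite nonlocal states that are Bell local across one cut [8,9]. Wooltorton, Brown, and Colbeck [10] obtained DI conference key from a flagged mixture of Bell pairs. We use flags in the same way, but their state is nonlocal across every cut. The activation results of Refs. [11,12] concern wirings of several copies of a fixed behavior. In our examples the key is unbounded, and its absence after merging holds for every measurement and every protocol.

The paper is organized as follows. Section II fixes the definitions. Section III constructs states that are Bell local for all but prescribed groupings, and Section IV gives the key distillation protocol. Section V proves Eq. (1) and its consequences. Section VI treats the gap between DI and DD rates. We conclude in Section VII. Statements of Ref. [2] are numbered as in its revised arXiv version.

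## II. Key rates of groupings

Logarithms are to base two. We write $\pi$ for the maximally mixed state of whichever system is meant, and $\Phi_d$ for the projector onto $d^{-1/2}\sum_a|aa\rangle$. The Weyl operators on $\mathbb C^d$ are the $d^2$ products of powers of the shift and phase operators. Conjugating by a uniformly random one replaces the state of the system by $\pi$.

A *device* $(\rho,\mathcal M)$ consists of a multipartite state and finitely many finite-outcome positive operator-valued measures (POVMs) for each party. We write $(\sigma,\mathcal N)\approx_\xi(\rho,\mathcal M)$ if the output distributions are within $\ell_1$ distance $\xi$ for every tuple of inputs. We write equality when $\xi=0$. The adversary, Eve, holds a purification of $\sigma$, whose dimension may be infinite.

**Definition 1** (cf. [2,4]). The DI conference key rate of a device is

$$
K_{DI}(\rho,\mathcal M)=\liminf_{\xi\to0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P}\ \inf_{(\sigma,\mathcal N)\approx_\xi(\rho,\mathcal M)}\kappa_n^\xi\big(\mathcal P((\sigma,\mathcal N)^{\otimes n})\big).
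$$

Here $\mathcal P$ is a protocol of classical local operations and public communication. The quantity $\kappa_n^\xi$ is the number of key bits per copy in an output that is $\xi$-close to an ideal conference key.

This is the rate $K^{iid}_{DI,dev}$ of Ref. [2], with the infimum over the tolerance read as the limit at zero. Our lower bounds also hold if Eve must reproduce the statistics exactly. Our upper bounds use only attacks that do so.

A *grouping* is a partition $Q$ of $\{1,\dots,N\}$ into at least two blocks. Each block acts as one party and may measure its systems jointly. Let $K_{DD}^Q$ be the DD conference key rate of the blocks. With all devices understood as devices of the blocks, set

$$
K_{DI}^Q(\rho)=\sup_{\mathcal M}K_{DI}(\rho,\mathcal M),\qquad
K_\downarrow^Q(\rho)=\sup_{\mathcal M}\ \inf_{(\sigma,\mathcal N)=(\rho,\mathcal M)}K_{DD}^Q(\sigma).
$$

We omit $Q$ when all blocks are single parties.

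We use two known facts. The first is [2,4]

$$
K_{DI}^Q\le K_\downarrow^Q\le K_{DD}^Q. \tag{2}
$$

The second is that $K_{DD}^Q$ is at most the relative entropy of entanglement $E_R$ across any cut of the set of blocks [13]. The function $E_R$ is convex, vanishes on separable states, and equals $\log d$ on $\Phi_d$. It does not increase under local operations and classical communication (LOCC).

We will need Bell locality also for operators that are not positive.

**Definition 2.** A Hermitian operator $W$ of unit trace is *$Q$-local* if, for every finite choice of POVMs on the blocks, the numbers $\operatorname{Tr}[W\bigotimes_{S\in Q}M^{x_S}_{a_S}]$ form a convex combination of deterministic product behaviors.

The $Q$-local operators form a convex set. This set is closed under channels acting within blocks, which includes adjoining a state to a block. A $Q$-local state has $K_\downarrow^Q=0$, since each of its devices can be reproduced with a classically correlated state.

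## III. Bell-local states with recoverable entanglement

In this section we construct, for any disjoint sets of parties $T$ and $T'$, a state that is $Q$-local unless both $T$ and $T'$ are blocks of $Q$.

The first step places one half of a state in a random one of $M$ ports. For an operator $W$ on systems $SR$, define

$$
W^{(M)}=\frac1M\sum_{k\in\mathbb Z_M}|k\rangle\langle k|_K\otimes W_{SR_k}\otimes\bigotimes_{t\ne k}\pi_{R_t}.
$$

Such states occur in port-based teleportation [14] and in the convex-split lemma [15]. The proof below runs on each port a local hidden state model with losses, of the kind constructed in Refs. [16,17]. The freedom to choose $k$ then removes the losses.

**Lemma 1.** Let $W$ be a Hermitian operator on finite-dimensional systems $SR$ with $\operatorname{Tr}_SW=\pi$. Suppose that $\langle u\otimes v|W|u\otimes v\rangle\ge c>0$ for all unit vectors $u,v$. Then $W^{(M)}$ is local across $KS:R_0\dots R_{M-1}$ for all sufficiently large $M$.

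*Proof.* The states on $R$ that dominate $(c/2)\mathbb 1$ form a compact subset of the interior of the state space. They therefore lie in the convex hull of a finite list of states $\lambda_1,\dots,\lambda_J$. Replacing each state in the list by all its Weyl conjugates, we may assume $J^{-1}\sum_j\lambda_j=\pi$. Take any $M$ with $\theta:=(1-1/J)^M\le c/2$.

Let $\{E_b\}$ be a POVM on $KS$. Put $E_{b|k}=\langle k|E_b|k\rangle$ and $\tau_{b|k}=\operatorname{Tr}_S[(E_{b|k}\otimes\mathbb 1)W]$, so that $\sum_b\tau_{b|k}=\pi$. Outcome $b$ leaves on the ports the operator

$$
\frac1M\sum_k(\tau_{b|k})_{R_k}\otimes\pi^{\otimes(M-1)}. \tag{3}
$$

The hypothesis gives $\tau_{b|k}\ge c\operatorname{Tr}[E_{b|k}]\mathbb 1$. It also makes $\operatorname{Tr}_RW$ a state, so $\operatorname{Tr}\tau_{b|k}\le\operatorname{Tr}E_{b|k}$. Hence

$$
\tau'_{b|k}:=\frac{\tau_{b|k}-\theta\operatorname{Tr}[\tau_{b|k}]\,\pi}{1-\theta}\ \ge\ \frac c2\operatorname{Tr}[\tau_{b|k}]\,\mathbb 1 .
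$$

Moreover $\operatorname{Tr}\tau'_{b|k}=\operatorname{Tr}\tau_{b|k}$ and $\sum_b\tau'_{b|k}=\pi$. We can thus write

$$
\tau'_{b|k}=\sum_j p_k(b,j)\lambda_j,\qquad p_k(b,j)\ge0,\qquad \sum_{b,j}p_k(b,j)=1 .
$$

The hidden variable consists of independent uniform indices $j_0,\dots,j_{M-1}\in\{1,\dots,J\}$. Port $k$ is prepared in the state $\lambda_{j_k}$, and the holder of the ports measures honestly. None of this depends on $\{E_b\}$.

The holder of $KS$ responds as follows. Independently for each $k$, port $k$ *proposes* outcome $b$ with probability $p_k(b,j_k)$ and is otherwise silent. If some ports propose, he picks one of them uniformly and outputs its proposal. If all are silent, he picks $k$ uniformly and outputs $b$ with probability $\operatorname{Tr}\tau_{b|k}$.

Averaged over $j_k$, the subnormalized state of port $k$ is $\tau'_{b|k}/J$ if it proposes $b$. It is $\pi/J$ if it proposes anything, and $(1-1/J)\pi$ if it is silent. By independence, the event that port $k$ is picked with proposal $b$ leaves the operator $\gamma\,(\tau'_{b|k})_{R_k}\otimes\pi^{\otimes(M-1)}$, where $\gamma$ does not depend on $k$ or $b$. Summing the traces gives $M\gamma=1-\theta$.

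When all ports are silent, the choice $(k,b)$ contributes $(\theta/M)\operatorname{Tr}[\tau_{b|k}]\,\pi^{\otimes M}$. Adding both contributions over $k$ gives Eq. (3). ∎

Lemma 1 will remove nonlocality when a block is too large. The next lemma removes it when a block is too small. By an *encoding* we mean a channel $X\mapsto U(X\otimes\pi)U^\dagger$ with $U$ unitary. An encoding can be undone exactly and maps $\pi$ to $\pi$. A composition of encodings is an encoding.

**Lemma 2.** Let $W$ be a state of finite-dimensional systems $q,Z_1,\dots,Z_r$ with $\operatorname{Tr}_qW=\pi$. There is an encoding $\mathcal E$ of $q$ into two finite-dimensional systems $a,b$ such that $W'=(\mathcal E\otimes\mathrm{id})(W)$ has the following properties.

1. $W'$ is local for every grouping of $a,b,Z_1,\dots,Z_r$ that separates $a$ from $b$.
2. $\operatorname{Tr}_bW'=\pi$.

*Proof.* Choose fully product states $\mu_1,\dots,\mu_J$ of $Z_1\dots Z_r$ that span the Hermitian operators and have average $\pi$. Since $\operatorname{Tr}_q(W-\pi\otimes\pi)=0$, we can expand $W-\pi\otimes\pi$ in the $\mu_j$ with traceless Hermitian coefficients on $q$. Hence

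$$
W=\frac1J\sum_jX_j\otimes\mu_j,\qquad X_j=X_j^\dagger,\qquad \operatorname{Tr}X_j=1 .
$$

The $X_j$ need not be positive. We build $\mathcal E$ in three steps.

First, Lemma 4 in the Appendix gives an encoding $\mathcal E_0$ of $q$ into two $D$-dimensional systems $b_0,a_0$ and a constant $c>0$. Each $\mathcal E_0(X_j)$ has expectation at least $c$ on all unit product vectors.

Second, apply a uniformly random Weyl operator $g$ to $a_0$ and record it in a register $G$. Call the resulting encoding $\mathcal E_1$. Then $\operatorname{Tr}_{Gb_0}\mathcal E_1(X_j)=\pi$. For unit vectors $u=\sum_g|g\rangle\otimes u_g$ on $Gb_0$ and $v$ on $a_0$,

$$
\langle u\otimes v|\mathcal E_1(X_j)|u\otimes v\rangle
=\frac1{D^2}\sum_g\langle u_g\otimes g^\dagger v|\mathcal E_0(X_j)|u_g\otimes g^\dagger v\rangle\ge\frac c{D^2}.
$$

Third, put $\mathcal E(X)=\mathcal E_1(X)^{(M)}$ with $S=Gb_0$ and $R=a_0$. Let $b=KGb_0$, and let $a$ consist of the ports. The last two steps adjoin maximally mixed systems and apply controlled unitaries, so $\mathcal E$ is an encoding.

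By Lemma 1, for large $M$ all $\mathcal E(X_j)$ are local across $b:a$. Each $\mathcal E(X_j)\otimes\mu_j$ arises from $\mathcal E(X_j)$ by adjoining states to blocks, which proves the first property. The second follows from $\operatorname{Tr}_b\mathcal E(X_j)=\pi$. ∎

We now define the states. Fix integers $d,L\ge2$ and let

$$
\Phi_{d,L}=(1-L^{-2})\,\Phi_d+L^{-2}\pi .
$$

This state has full rank and maximally mixed marginals, so Lemma 1 applies to it.

Let $T,T'$ be disjoint nonempty sets of parties, and let $O$ be the set of the remaining parties. Take $M$ from Lemma 1, or $M=1$ if $O$ is empty. Each party $l\in O$ receives an independent uniform classical value $k_l\in\mathbb Z_M$, and we put $k=\sum_{l\in O}k_l$. Two systems $q$ and $q'$ each consist of $M$ ports of dimension $d$. Their $k$th ports are jointly in the state $\Phi_{d,L}$, and all other ports are maximally mixed. Call the resulting state $\Omega^0_{T,T'}$. Tracing out either $q$ or $q'$ leaves $\pi$.

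**Proposition 1.** One can encode $q$ among the parties of $T$, and $q'$ among those of $T'$, so that the resulting $N$-partite state $\Omega_{T,T'}$ is $Q$-local for every grouping $Q$ that does not have both $T$ and $T'$ as blocks.

*Proof.* Write $T=\{i_1,\dots,i_t\}$. Apply Lemma 2 to $q$ and give the output $a$ to party $i_1$. By the second property, we can apply the lemma again to $b$ and give the new output $a$ to $i_2$. Continue in this way, and after $t-1$ steps give the remaining system to $i_t$. Since encodings preserve $\pi$, tracing out $q'$ still leaves $\pi$. We can therefore distribute $q'$ over $T'$ in the same way.

Suppose that $T$ or $T'$ is not contained in a block of $Q$. Go through the encoding steps in reverse order. Undo a step whenever both of its outputs belong to one block, and assign its input to that block. This process stops at a step whose outputs belong to different blocks. By Lemma 2, the state just after that step is $Q$-local. All later steps are channels within blocks, so $\Omega_{T,T'}$ is $Q$-local.

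Suppose instead that each of $T,T'$ is contained in a block. Then all encodings act within blocks, and it suffices to treat $\Omega^0_{T,T'}$. If $T$ and $T'$ lie in the same block, this state is a mixture of states that are product across $Q$.

Otherwise one of the two blocks, say that of $T$, also contains a party $l\in O$. Condition on the values $k_{l'}$ for $l'\ne l$. Then $k$ is uniform, and the block of $T$ holds it in the form $k_l$. The conditional state arises from $\Phi_{d,L}^{(M)}$ by channels within blocks, so it is $Q$-local by Lemma 1. Convexity completes the proof. ∎

## IV. Lower bound from a heralded chained test

When $T$ and $T'$ are both blocks, the port number is produced by other devices, whose inputs can be kept fixed. It then cannot depend on the inputs of $T$ and $T'$. In this section we show that almost $\log d$ bits of key can be certified in this situation. We use the chained Bell test of Barrett, Kent, and Pironio [18].

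Write the shift $|a\rangle\mapsto|a+1\rangle$ on $\mathbb C^d$ as $e^{iH}$ with $H$ Hermitian and $\|H\|\le4$. For $0\le s\le2L$, let $\mathcal B_s$ be the basis $\{e^{isH/(2L)}|a\rangle\}_{a\in\mathbb Z_d}$. Measuring $\mathcal B_{2L}$ amounts to measuring $\mathcal B_0$ and subtracting one from the outcome.

Suppose that one half of $\Phi_d$ is measured in $\mathcal B_s$ and the other in the complex conjugate of $\mathcal B_{s'}$. The outcomes agree if $s=s'$. If $|s-s'|=1$, they agree with probability

$$
\frac1d\sum_a|\langle a|e^{iH/(2L)}|a\rangle|^2\ge\cos^2(2/L)\ge1-4L^{-2}.
$$

On $\Phi_{d,L}$, the outcomes therefore differ with probability at most $L^{-2}$ in the first case and $5L^{-2}$ in the second. The next definition records these properties.

**Definition 3.** Consider a device in which every output contains a flag, and all flags coincide for all inputs. Fix a tuple $\hat{\mathbf x}$ of inputs and two parties $U,V$. The remaining parties use their inputs from $\hat{\mathbf x}$, and $o$ denotes the tuple of their outputs. A flag value $f$ is a *$(d,L)$-link* between $U$ and $V$ if, for every $o$ with $\Pr[f,o]>0$, there exist

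- inputs $x_0=\hat x_U,x_1,\dots,x_{2L-1}$, belonging to $U$ for even and to $V$ for odd indices,
- $\mathbb Z_d$-valued functions $X_s$ of the outputs for the inputs $x_s$, and
- a $\mathbb Z_d$-valued function $Y$ of the output of $V$ for the input $\hat x_V$,

such that, with $x_{2L}:=x_0$ and $X_{2L}:=X_0-1$,

$$
\Pr[X_0\ne Y\mid f,o]\le L^{-2},\qquad \Pr[X_s\ne X_{s+1}\mid f,o]\le5L^{-2}\quad(0\le s<2L).
$$

Let $h$ be the binary entropy and put

$$
r(d,L)=-\log\Big(\frac1d+\frac{5d}L\Big)-h(L^{-2})-L^{-2}\log d .
$$

For fixed $d$, this tends to $\log d$ as $L\to\infty$.

**Lemma 3.** Suppose that $r(d,L)>0$ and that several distinct flag values $f$ are $(d,L)$-links for the same $\hat{\mathbf x}$, each between its own pair of parties. Using only the inputs $\hat{\mathbf x}$, these pairs can simultaneously distill mutually independent secret keys at rates $\Pr[f]\,r(d,L)$, in the sense of Definition 1.

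*Proof.* In each round the parties use $\hat{\mathbf x}$ and announce their flags. If all flags equal a link $f$, the parties outside that link announce their outputs $o$. The round is kept if the honest probability $p=\Pr[f,o]$ is positive. In a device within tolerance $\xi$, this announcement has probability at least $p-\xi$.

Fix such a device, a pair $(f,o)$, and any measurement of Eve with outcome $z\in\mathbb Z_d$. Give the input $x_s$ to its owner, and let $\alpha_s(t)$ be the probability of the following event: the owner outputs the flag $f$, the outside parties output $o$, and $X_s-z=t$. By no-signaling, $\alpha_s(t)$ does not depend on the input at the other end of the link.

Now use the inputs $x_s$ and $x_{s+1}$ together. The events defining $\alpha_s(t)$ and $\alpha_{s+1}(t)$ can differ only if $o$ occurs and either exactly one of $U,V$ outputs $f$, or both do and $X_s\ne X_{s+1}$. This condition does not involve Eve, and its honest probability is at most $5pL^{-2}$. Hence

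$$
|\alpha_s(t)-\alpha_{s+1}(t)|\le5pL^{-2}+\xi .
$$

Since $\alpha_{2L}(t)=\alpha_0(t+1)$, summing over $s$ gives

$$
|\alpha_0(t+1)-\alpha_0(t)|\le2L\,(5pL^{-2}+\xi).
$$

Every $t$ is within cyclic distance $d/2$ of zero, and $\sum_t\alpha_0(t)\le p+\xi$. Conditioned on the announcement $(f,o)$, Eve therefore guesses $X_0$ with probability at most

$$
\frac{\alpha_0(0)}{p-\xi}\le\frac{(p+\xi)/d+dL(5pL^{-2}+\xi)}{p-\xi}=\frac1d+\frac{5d}L+O(\xi). \tag{4}
$$

Under the same conditioning, $X_0\ne Y$ has probability at most $L^{-2}+O(\xi)$. The implied constants depend only on the honest device.

Fix a small $\gamma>0$ and take $\xi$ sufficiently small. Except with probability vanishing in $n$, at least $m=\lfloor(\Pr[f]-\gamma)n\rfloor$ rounds are kept for the link $f$. Its two parties use the first $m$ of them.

Conditioned on all announcements, the rounds are in a product state, including Eve's systems. By Eq. (4) and additivity of the min-entropy [19], the string of $U$ has min-entropy at least $-m\log(1/d+5d/L+\gamma)$ given Eve. With probability tending to one, it differs from the string of $V$ in at most $(L^{-2}+\gamma)m$ places. A two-universal hash of

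$$
\big\lceil m\big[h(L^{-2}+\gamma)+(L^{-2}+\gamma)\log d+\gamma\big]\big\rceil
$$

bits then lets $V$ recover it with vanishing error. Announcing the hash lowers the min-entropy by at most its length.

By the leftover hash lemma, hashing to $\gamma m$ bits fewer than the remaining min-entropy gives a key with vanishing secrecy error. This holds also for infinite-dimensional side information [20].

Different links use disjoint rounds, so their keys are jointly close to independent ideal keys. All estimates are uniform over the devices within tolerance. Letting $\xi$ and then $\gamma$ tend to zero gives the stated rates. ∎

## V. Key rates of all groupings

Let $w$ assign a nonnegative weight to each unordered pair $e=\{T,T'\}$ of disjoint nonempty sets of parties. For a grouping $Q$, let $G_Q$ be the weighted graph whose vertices are the blocks of $Q$ and whose edges are the pairs of blocks with positive weight.

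The number $\mathrm{cut}(G_Q)$ is the least total weight of the edges crossing a cut. The number $\mathrm{pack}(G_Q)$ is the largest total weight that can be placed on spanning trees so that the trees containing any edge $e$ carry at most $w_e$. Both vanish exactly when $G_Q$ is disconnected, and they coincide when $G_Q$ is a tree. In general $\mathrm{pack}\le\mathrm{cut}\le2\,\mathrm{pack}$ by the Tutte–Nash-Williams theorem. Tree packing was used for conference keys by Nitinawarat *et al.* [21].

**Theorem 1.** For every $N\ge2$, every $w$, and every $0<\varepsilon<1$, there is a finite-dimensional $N$-partite state $\rho$ such that, for all groupings $Q$,

$$
(1-\varepsilon)\,\mathrm{pack}(G_Q)\le K_{DI}^Q(\rho)\le K_\downarrow^Q(\rho)\le\mathrm{cut}(G_Q).
$$

The lower bound is achieved with a single key-generating input. If $G_Q$ has no edges, then $\rho$ is $Q$-local. If every pair of positive weight is an edge of $G_Q$, then also $K_{DD}^Q(\rho)\le\mathrm{cut}(G_Q)$.

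*Proof.* Choose $d\ge2$ with $\log d\ge\sum_ew_e$, and then $L$ with $r(d,L)\ge(1-\varepsilon)\log d$. Put $q_e=w_e/\log d$. Embed the states of Proposition 1 in common local spaces and define

$$
\rho=\sum_eq_e\,|e\rangle\langle e|^{\otimes N}\otimes\Omega_e+\Big(1-\sum_eq_e\Big)|\emptyset\rangle\langle\emptyset|^{\otimes N}\otimes\pi .
$$

Each party holds one copy of the flag.

We first prove the lower bound. Each block of $Q$ has inputs $s\in\{0,\dots,2L-1\}$ and always outputs the flag. If the flag is an edge $\{T,T'\}$ of $G_Q$, the blocks output further data:

- The block $T$ undoes its encoding, measures every port in $\mathcal B_s$, and outputs the $M$ results.
- The block $T'$ does the same with the conjugate basis for its own input.
- Every other block outputs its values $k_l$.

The outputs of the other blocks determine $k$. Taking for $X_s$ and $Y$ the results at port $k$, we see that each edge $e$ of $G_Q$ is a $(d,L)$-link for $\hat{\mathbf x}=(0,\dots,0)$. By Lemma 3, its endpoints obtain a key at rate at least $(1-\varepsilon)w_e$, independent of the keys of the other edges.

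Along a spanning tree, one key bit per edge suffices to distribute one common secret bit by one-time pads. An optimal packing therefore gives the lower bound.

For the upper bound, fix any measurements $\mathcal M$ of the blocks. The behavior of $(\rho,\mathcal M)$ is a mixture of behaviors indexed by the flag. If the flag is not an edge of $G_Q$, the corresponding behavior is local by Proposition 1, or trivially so for the flag $\emptyset$. This proves the claim about graphs without edges.

Eve keeps the flags and replaces each of these local components by a classically correlated state with the same behavior. She leaves the other components unchanged. Her state $\sigma$ reproduces the device exactly.

Consider a cut of $G_Q$. If an edge $e$ crosses it, then $\Omega_e$ can be prepared by LOCC from one copy of $\Phi_d$ across the cut. Every other component of $\sigma$ is separable across the cut. By convexity,

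$$
K_{DD}^Q(\sigma)\le E_R(\sigma)\le\sum_{e\text{ crossing}}q_e\log d=\sum_{e\text{ crossing}}w_e .
$$

Minimizing over cuts and using Eq. (2) gives the upper bound. If every pair of positive weight is an edge of $G_Q$, the same estimate applies to $\rho$ itself. ∎

**Corollary 1.** For every grouping $P$, every $R>0$, and every $0<\varepsilon<1$, there is a state with

$$
(1-\varepsilon)R\le K_{DI}^P\le K_{DD}^P\le R,\qquad K_{DI}^Q=K_\downarrow^Q=0\quad\text{for all }Q\ne P .
$$

If $P$ has at least three blocks, the state is Bell local across every bipartition of the parties.

*Proof.* Put weight $R$ on the edges of a spanning tree on the blocks of $P$, and weight zero elsewhere. Any $Q\ne P$ has a block that is not a block of $P$, and this block is an isolated vertex of $G_Q$. If $P$ has at least three blocks, no two of them form a bipartition. Then $G_Q$ has no edges whenever $Q$ has two blocks. ∎

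When $P$ consists of single parties, no encoding is needed. The state is then a flagged mixture of the explicit states $\Omega^0_{\{i\},\{j\}}$ and a product state.

**Remark 1.** Proposition 3 of Ref. [2] bounds the i.i.d. DI rate of an $N$-partite device by the DI rate and by the reduced DD rate of every coarser grouping. In Corollary 1, with $N\ge3$ and $P$ consisting of single parties, all these bounds vanish while the rate is arbitrarily large. The proposition is therefore false. Its proof compares the sets of protocols but not the sets of attacks.

The bound becomes valid if Eve's infimum is taken over devices of the $N$ separate parties, and only the DD key of her state is evaluated for the grouping. The reduced c-squashed entanglement and relative entropy bounds of Ref. [2] do not use the proposition.

**Corollary 2.** Let $\mathcal A$ be any family of nonempty sets of parties and let $R>0$. There is a state with $K_{DI}^Q\ge R$ if all blocks of $Q$ belong to $\mathcal A$, and $K_{DI}^Q=0$ otherwise.

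*Proof.* Give weight $2R$ to the pairs of disjoint members of $\mathcal A$ and weight zero to all other pairs. Apply Theorem 1 with $\varepsilon=1/2$. ∎

For example, one state can provide DI conference key exactly when every block has an odd number of members.

**Corollary 3.** Let $F$ be any nonnegative real function on the groupings with at most three blocks, or, if $N\le4$, on all groupings. For every $0<\varepsilon<1$ there is a state with

$$
(1-\varepsilon)F(Q)\le K_{DI}^Q\le F(Q)
$$

for all $Q$ in the domain of $F$.

*Proof.* Each pair $\{T,T'\}$ belongs to exactly one grouping with at most three blocks. We may therefore put weight $F(Q)$ on the edges of a spanning tree of each such $Q$, and weight zero elsewhere. This leaves only the case of all groupings of $N=4$ parties.

In that case, first weight the pairs of single parties by a spanning tree that realizes the value of the finest grouping. Each three-block grouping has the form $Q=\{\{i\},\{j\},S\}$, and the weight $u$ of $\{\{i\},\{j\}\}$ is now fixed. Give $\{\{i\},S\}$ the weight $F(Q)$ and $\{\{j\},S\}$ the weight $\max\{F(Q)-u,0\}$.

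The two spanning trees containing $\{\{i\},S\}$ can carry the weights $\min\{u,F(Q)\}$ and $\max\{F(Q)-u,0\}$. Hence $\mathrm{pack}(G_Q)\ge F(Q)$. The cut isolating $S$ has weight $F(Q)$ if $F(Q)\le u$, and otherwise the cut isolating $\{j\}$ does. The bipartitions are treated as before. ∎

## VI. The gap between device-independent and device-dependent rates

Figure 1 and Remark 6 of Ref. [2] start from a link $\rho_{AB}$ with $K_{DD}-K_\downarrow\ge c$. Further parties are attached to $B$ through any state with sufficiently large DD key, for instance a GHZ state of arbitrary dimension. The claim there is that the resulting network has $K_{DD}-K_{DI}\ge c$. We show that the gap can instead shrink from an arbitrarily large value to an arbitrarily small one.

The mechanism is the event-ready Bell test [22]. Its use to enhance Bell tests with a third observer appears in Ref. [23].

**Theorem 2.** Let $N\ge3$, $d\ge2$, and $0<\varepsilon<1$. There are a Bell-local state $\rho_{AB}$ and a dimension $D$ with the following property. Let $\tilde\rho=\rho_{AB}\otimes\mathrm{GHZ}_D$, where the GHZ state of local dimension $D$ is shared by $B$ and further parties $C_1,\dots,C_{N-2}$. Then

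$$
K_\downarrow(\rho_{AB})=0,\qquad \log d-\varepsilon\le K_{DI}(\tilde\rho)\le K_{DD}(\tilde\rho)\le K_{DD}(\rho_{AB})\le\log d .
$$

*Proof.* Choose $L$ with $r:=r(d,L)>\log d-\varepsilon$. Let $\rho_{AB}=\Phi_{d,L}^{(M)}$, where $A$ holds the ports and $B$ holds the index $k$ and the single qudit. By Lemma 1 this state is Bell local for large $M$, so $K_\downarrow(\rho_{AB})=0$. It can be prepared from $\Phi_d$ by LOCC, and the GHZ state lies on one side of the cut isolating $A$. Together with Eq. (2), this gives the upper bounds.

Let $D$ be a multiple of $d$, so that $\mathrm{GHZ}_D=\mathrm{GHZ}_d\otimes\mathrm{GHZ}_{D/d}$. We describe a device with a constant flag that has two kinds of links, for different key-generating inputs.

The first link joins $A$ and $C_1$. The parties $C_i$ with $i\ge2$ measure their shares of $\mathrm{GHZ}_d$ in the Fourier basis. Party $B$ outputs $k$ and the result of a Bell measurement on his qudit and his share of $\mathrm{GHZ}_d$. Conditioned on these outputs, port $k$ and the share of $C_1$ are in the state

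$$
(\mathbb 1\otimes g)\,\Phi_{d,L}\,(\mathbb 1\otimes g)^\dagger,
$$

where the Weyl operator $g$ is determined by the outputs.

On input $s$, party $A$ measures all ports in $\mathcal B_s$. Party $C_1$ has an input for each basis $g'\overline{\mathcal B_s}$, with $g'$ ranging over the Weyl operators. Both generate the key in the computational basis, which $g$ permutes up to phases. Definition 3 allows the test inputs and the output functions to depend on the outputs of the other parties, so we may take $g'=g$. This gives a $(d,L)$-link of probability one.

The other links join $B$ and $C_i$, for each $i$. All $C_j$ with $j\ne i$ measure their shares of $\mathrm{GHZ}_D$ in the Fourier basis, and $A$ uses any fixed input. This leaves $B$ and $C_i$ with $\Phi_D$ up to a Weyl operator determined by the outputs. As above, we obtain a $(D,L')$-link of probability one. We choose $L'$ so that $r':=r(D,L')\ge\log D-1$.

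These $N-1$ links form a spanning tree. Apply Lemma 3 to each of them on a separate set of rounds, with sizes chosen to make the keys equally long. One-time pads then give the conference key rate

$$
\Big(\frac1r+\frac{N-2}{r'}\Big)^{-1},
$$

which exceeds $\log d-\varepsilon$ for large $D$. ∎

Theorem 2 refutes the inheritance claim for this construction. It does not contradict the existence of multipartite states with a gap, which is what Theorem 5 and Corollary 4 of Ref. [2] assert. Reference [2] asks whether a gap is possible on $N$ qubits. A positive answer follows quickly from Barrett's local model, without any grouping bound on DI rates. Related multipartite local models appear in Ref. [24].

**Proposition 2.** For every $N\ge2$, apply the channel $X\mapsto\frac5{12}X+\frac7{12}\operatorname{Tr}[X]\,\pi$ to the first qubit of the $N$-qubit GHZ state. The resulting state has $K_{DI}=K_\downarrow=0$ and $K_{DD}>0$.

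*Proof.* The state arises from $\chi=\frac5{12}\Phi_2+\frac7{12}\pi$ by applying the isometry $|j\rangle\mapsto|j\rangle^{\otimes(N-1)}$ to the second qubit. The state $\chi$ has a local hidden state model for all POVMs on the first qubit [25,26]. That is, the conditional operators of the second qubit have the form $\int p(a|x,\lambda)\,\sigma_\lambda\,d\mu(\lambda)$.

Given a device, Eve samples $\lambda$ and gives the first party a table of outputs drawn from $p(\cdot|x,\lambda)$. She distributes the image of $\sigma_\lambda$ under the isometry to the other parties, whose separate devices measure honestly. This reproduces the behavior with a state that is separable across the cut isolating the first party. Hence $K_\downarrow=0$.

With trusted devices, let all parties other than $1$ and $j$ measure in the Fourier basis and announce the results. Up to a known phase flip, parties $1$ and $j$ are left with $\chi$. Its fidelity with $\Phi_2$ is $9/16>1/2$, so it can be distilled at a positive rate [27]. Sharing the rounds among the choices of $j$ gives a positive conference key rate. ∎

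## VII. Conclusion

We have shown that, against i.i.d. quantum attacks, the DI conference key of one grouping of the parties cannot be bounded by the DI keys of the other groupings. By Corollary 1, every homogeneous linear inequality among these rates that holds for all states follows from their nonnegativity. Bell nonlocality across a bipartition is not needed for DI-CKA, even at a rate arbitrarily close to the DD rate. Moreover, a third party can close almost all of a bipartite gap between DI and DD key.

Three questions remain open. Our lower bounds are proved for i.i.d. attacks, and we have not treated devices with memory. Apart from Proposition 2, our states have very large dimension, and it would be interesting to know whether Corollary 1 has a three-qubit version with some positive rate. Finally, for $N\ge5$ we do not know whether every nonnegative function on all groupings can be approximated by the DI rates of one state.

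## Appendix: Positivity on product vectors

The following lemma is an instance of data hiding by random unitaries, introduced by Hayden, Leung, Shor, and Winter [28].

We use Lévy's lemma in the following form (see [29]). There is a universal constant $c_0>0$ such that a real $\Lambda$-Lipschitz function of a uniformly random unit vector in $\mathbb C^n$ deviates from its mean by at least $t$ with probability at most $2\exp(-c_0nt^2/\Lambda^2)$.

**Lemma 4.** Let $X_1,\dots,X_J$ be Hermitian operators of unit trace on $\mathbb C^m$. There are a dimension $D$, a constant $c>0$, and an encoding $\mathcal E_0$ into $\mathbb C^D\otimes\mathbb C^D$ such that $\langle u\otimes v|\mathcal E_0(X_j)|u\otimes v\rangle\ge c$ for all $j$ and all unit vectors $u,v$.

*Proof.* Let $D$ be a multiple of $m$, and let $U:\mathbb C^m\otimes\mathbb C^{D^2/m}\to\mathbb C^D\otimes\mathbb C^D$ be a Haar-random unitary. Put $\beta=\max_j\|X_j\|$ and

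$$
\phi_j(\psi)=\langle\psi|U(X_j\otimes\mathbb 1)U^\dagger|\psi\rangle .
$$

Each $\phi_j$ is $2\beta$-Lipschitz on the unit sphere. For a fixed unit vector $\psi$, the vector $U^\dagger\psi$ is uniformly distributed and $\phi_j(\psi)$ has mean $1/m$. By Lévy's lemma,

$$
\Pr\Big[\phi_j(\psi)\le\frac1{2m}\Big]\le2\exp\Big(-\frac{c_0D^2}{16m^2\beta^2}\Big).
$$

Let $\zeta=1/(16m\beta)$. The unit sphere of $\mathbb C^D$ has a $\zeta$-net with at most $(1+2/\zeta)^{2D}$ points. The number of products of two net points is thus only exponential in $D$. For large $D$, a union bound gives a unitary $U$ with $\phi_j>1/(2m)$ on all such products and for all $j$.

Every unit product vector is within $2\zeta$ of one of these products. Hence $\phi_j\ge1/(2m)-4\beta\zeta=1/(4m)$ on all unit product vectors. The encoding $\mathcal E_0(X)=U(X\otimes\pi)U^\dagger$ satisfies the claim with $c=1/(4D^2)$. ∎
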